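\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
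\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Where the Perturbed $q$-Tsallis Central Path Ends:\\
Sharp Thresholds for Spectral Barriers in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monteiro and da Silva recently proposed adding a multiple of
$\tr X^{-(q-1)}$ to the log-det barrier of semidefinite programming
(SDP), in order to make the central path more robust. We ask which
optimal solution this path selects. We find that a stiffer barrier can
push its own path onto the boundary of the optimal face.

Our main result classifies the spectral barriers $\tr g(X)$. The path
approaches only maximum-rank solutions on every SDP if and only if
$g'(\lambda)=O(\lambda^{-1})$ as $\lambda\to0^+$, and on every strictly
complementary SDP if and only if $g'(\lambda)=O(\lambda^{-2})$. Replacing
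$O$ by $o$ characterises convergence to the barrier's own centre of the
optimal face.

For the Tsallis barrier under strict complementarity, we identify the
function that competes with the barrier: a convex function $h$ on the
optimal face, built from the curvature of the cone. The endpoint
minimises the barrier for $q<2$, the barrier plus a multiple of $h$ for
$q=2$, and $h$ alone for $q>2$. For $q\in(1,2]$ we also prove a dichotomy,
with an explicit criterion. The derivative of the path with respect to
the right-hand side either converges, as it always does for log-det, or
grows exactly like the duality gap to the power $-(q-1)$. The second
alternative occurs on a $3\times3$ instance for every positive
perturbation weight.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C22, 90C25, 90C31, 90C51

\section{Introduction}\label{sec:intro}

An interior-point method for a semidefinite program with several optimal
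solutions makes a choice among them, and the choice is governed by its
barrier. We consider the primal problem
\begin{equation}\label{eq:primal}
\min_{X\in\Sym^n}\ \inner{C}{X}\quad\text{s.t.}\quad \A(X)=b,\quad X\succeq0,
\end{equation}
and the dual problem
\begin{equation}\label{eq:dual}
\max_{y\in\R^m,\,S\in\Sym^n}\ b^\top y\quad\text{s.t.}\quad
\A^*(y)+S=C,\quad S\succeq0.
\end{equation}
Throughout, $\A$ is surjective and both problems are strictly feasible.

Three properties of the central path of $-\log\det X$ are classical. Its
limit has maximum rank among optimal solutions \cite{dKRT,GS,HdKR}. Under
strict complementarity, this limit is the analytic centre of the optimal
face \cite{LSZ}. Under the same hypothesis, the derivative of the path
with respect to $b$ converges \cite{SZ}. The first property is used in
sensor network localisation \cite{SY}, in the computation of real radical
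ideals \cite{LLR} and in facial reduction \cite{SWW}.

\subsection{Motivation}

Monteiro and da Silva \cite{MS} introduced the perturbed $q$-Tsallis barrier
\begin{equation}\label{eq:tsallis}
\phi_{q,\eta}(X)=-\log\det X+\frac{\eta}{q-1}\bigl[\tr X^{-(q-1)}-n\bigr],
\qquad q>1,\quad\eta\ge0 .
\end{equation}
They study its self-concordance and argue that its additional stiffness at
small eigenvalues makes the central path less sensitive to $b$. They do
not examine where the path ends.

One might expect all three classical properties to survive. The new term
repels the path from singular matrices more strongly than the logarithm
does, and in linear programming such paths do end at the barrier's centre
of the optimal face \cite{ACH,ISC}. In SDP, however, eigenvectors rotate.
The eigenvectors of the small eigenvalues are slightly tilted towards the
optimal face, so part of the large force acting on them is transmitted
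along that face. We determine exactly when this effect matters.

\subsection{Spectral central paths}

A \emph{kernel} is a function $g\in C^1(0,\infty)$ whose \emph{slope}
$\omega:=-g'$ decreases strictly from $\omega(0^+)=\infty$ to
$\omega(\infty)=0$. Its central path is
\begin{equation}\label{eq:path}
\boxed{\;X(\mu)=\operatorname*{arg\,min}_{\A(X)=b,\ X\succ0}
\ \inner{C}{X}+\mu\tr g(X),\qquad S(\mu)=\mu\,\omega(X(\mu))\;}
\end{equation}
for $\mu>0$. The barrier \eqref{eq:tsallis} has slope
$\omega(\lambda)=\lambda^{-1}+\eta\lambda^{-q}$.

\subsection{Contributions}

\paragraph{(C1) Thresholds.}
Theorem~\ref{thm:threshold} gives the following necessary and sufficient
conditions, as $\lambda\to0^+$. No further regularity of $\omega$ is assumed.
\begin{center}
\begin{tabular}{lcc}
\toprule
Class of problems & Maximum rank & Centre of the optimal face\\
\midrule
All SDPs & $\omega(\lambda)=O(\lambda^{-1})$ & $\omega(\lambda)=o(\lambda^{-1})$\\
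Strictly complementary SDPs & $\omega(\lambda)=O(\lambda^{-2})$ & $\omega(\lambda)=o(\lambda^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{(C2) The Tsallis endpoint.}
Under strict complementarity, Theorem~\ref{thm:endpoint} gives a
variational principle for the endpoint for every $q>1$, with a transition
at $q=2$. For $q>2$, any point of any trace-one spectrahedron containing a
positive definite matrix can be the endpoint, however small $\eta>0$ is
(Corollary~\ref{cor:collapse}).

\paragraph{(C3) Rate and sensitivity.}
For $q\in(1,2]$, the range recommended in \cite{MS},
Theorem~\ref{thm:sens} expands the path at its endpoint, again under strict
complementarity. At duality gap $\eps$:
\begin{itemize}[leftmargin=2em,itemsep=0.3ex]
\item for $q<2$, the distance to the endpoint is $\Theta(\eps^{2-q})$ unless
an explicit coefficient vanishes, whereas for log-det it is $O(\eps)$;
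\item the sensitivity to $b$ is $\Theta(\eps^{-(q-1)})$ unless two explicit
subspace inclusions hold, whereas for log-det it is $O(1)$.
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{The log-det path.}
Maximal complementarity of cluster points was shown by de Klerk, Roos and
Terlaky \cite{dKRT} and by Goldfarb and Scheinberg \cite{GS}. Their
orthogonality argument is the basis of the sufficiency half of
Theorem~\ref{thm:threshold}(i). Luo, Sturm and Zhang \cite{LSZ} proved
convergence to the analytic centre at rate $O(\mu)$ under strict
complementarity. Halick\'a, de Klerk and Roos \cite{HdKR} showed that the
path always converges, but can otherwise miss the analytic centre. Recent
work treats worst-case rates \cite{BM}, ramification of weighted paths
\cite{MST} and nonlinear SDP \cite{Okuno}, all in the logarithmic setting.

\paragraph{General barriers.}
For linear programming, the limits of general penalty and barrier paths
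were studied by Auslender, Cominetti and Haddou \cite{ACH} and by Iusem,
Svaiter and da Cruz Neto \cite{ISC}. The dual limit in
Theorem~\ref{thm:endpoint} is a matrix analogue of results from that
theory. For SDP, L\'opez and Ram\'irez \cite{LR} proved convergence for a
large class of spectral functions. The work closest to ours is that of da
Cruz Neto, Ferreira, Oliveira and Silva \cite{CFOS} and of Ram\'irez and
Sossa \cite{RS}. They identify the primal limit as the centre of the
optimal face when the function is finite on the boundary of the cone, and
\cite{RS} also proves relative interiority for logarithmic barriers. For a
kernel, $g(0^+)<\infty$ implies $\omega(\lambda)=o(\lambda^{-1})$, so these
results belong to the first row of the table. We know of no earlier
necessary and sufficient conditions, and of no earlier description of the
SDP endpoint for barriers steeper than the logarithm.

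\paragraph{Analyticity and sensitivity.}
Under strict complementarity, Halick\'a \cite{Hal} proved that the log-det
path is analytic at $\mu=0$, and Sturm and Zhang \cite{SZ} proved that its
derivative with respect to $b$ converges. We borrow from \cite{Hal,PS} the
technique of rescaling blocks before applying the implicit function
theorem. Here two independent small parameters are needed. The use of
o-minimality to obtain convergence of a central path follows \cite{GP}.

\paragraph{Curvature of the cone.}
The expression $\tr(VZ^\top U^{-1}Z)$ used below is, up to a constant
factor, the ``sigma term'' of second-order optimality conditions for SDP
\cite{Shapiro}. It is usually a quadratic form in the direction $Z$ at a
fixed solution $U$. Here it acts as a function of $U$ and selects the solution.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We use the trace inner product and the Frobenius norm. Put $L=\ker\A$. A
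\emph{feasible pair} consists of $X,S\succeq0$ with $\A(X)=b$ and
$S\in C+L^\perp$. Any two feasible pairs satisfy
\begin{equation}\label{eq:orth}
\inner{X-X'}{S-S'}=0 .
\end{equation}
We fix a feasible pair with $X^0,S^0\succ0$. On a central path we write
$\lambda_i$ for the eigenvalues of $X(\mu)$ and
$\sigma_i=\mu\omega(\lambda_i)$ for those of $S(\mu)$.

\subsection{The optimal partition}

The optimal sets are nonempty and compact, and the optimal pairs are the
feasible pairs with $\inner XS=0$. Let $r$ be the maximum rank of a primal
solution. Choose an orthonormal basis whose first $r$ vectors span the
range of such a solution, and partition $n\times n$ matrices as
\[
H=\begin{pmatrix}H_B&H_{BN}\\H_{NB}&H_N\end{pmatrix},\qquad H_B\in\R^{r\times r}.
\]
The primal solutions are the matrices $\diag(U,0)$, with $U$ in a compact
convex set $\cP$ that contains some $\hat U\succ0$. The optimal slacks are
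the matrices $\diag(0,V)$, with $V$ in a compact convex set $\cD$. By
\eqref{eq:orth}, every feasible pair satisfies
\begin{equation}\label{eq:gap}
\inner XS=\inner U{S_B}+\inner V{X_N}\qquad(U\in\cP,\ V\in\cD),
\end{equation}
and both terms are nonnegative. Define the subspaces
\[
L_B=\{Y:\diag(Y,0)\in L\},\quad
L_{BN}=\{H_{BN}:H\in L,\ H_N=0\},\quad
L_N=\{H_N:H\in L\}.
\]
The problem is \emph{strictly complementary} if $\cD$ contains some
$\hat V\succ0$. In that case
\[
\cP=(\hat U+L_B)\cap\Sym^r_+,\qquad \cD=(\hat V+L_N^\perp)\cap\Sym^{n-r}_+ .
\]
Moreover, since $S-\diag(0,\hat V)\in L^\perp$, every feasible slack satisfies
\begin{equation}\label{eq:annih}
\inner HS=0\qquad\text{for all }H\in L\text{ with }H_N=0 .
\end{equation}

\subsection{Spectral functions and their paths}

For a kernel $g$, set $g(0)=g(0^+)\in(-\infty,\infty]$. The function
$\tr g(X)$ is convex and lower semicontinuous on $\Sym^n_+$. On the
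interior it is strictly convex, with gradient $-\omega(X)$ \cite{Lewis}.
The next proposition is standard (compare \cite{CFOS,LR}).

\begin{proposition}[Existence of the path and the centre]\label{prop:exist}
Let $g$ be a kernel.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item $X(\mu)$ exists and is continuous in $\mu>0$. It is the unique
feasible $X\succ0$ with $\mu\omega(X)\in C+L^\perp$.
\item As $\mu\to0^+$, the pair $(X(\mu),S(\mu))$ is bounded and all its
cluster points are optimal.
\item $\tr g(U)$ has a unique minimiser $U_g$ on $\cP$, called the
\emph{$g$-centre}. It is the unique positive definite element of $\cP$ with
\begin{equation}\label{eq:centre}
\inner{U-U_g}{\omega(U_g)}\le0\qquad\text{for all }U\in\cP .
\end{equation}
The same holds for any compact convex set of positive semidefinite
matrices that contains a positive definite one.
\end{enumerate}
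\end{proposition}

\begin{proof}
On the feasible set, $\inner CX-\inner{S^0}X$ is constant, and
$g(\lambda)/\lambda\to0$ as $\lambda\to\infty$. So the objective in
\eqref{eq:path} is coercive, locally uniformly in $\mu$, and has a
feasible minimiser $X\succeq0$. For $X_s=(1-s)X+sX^0$ and $0<s<1$,
\[
\frac{d}{ds}\tr g(X_s)=-\frac{\inner{\omega(X_s)}{X^0-X_s}}{1-s}
\le-\frac1{1-s}\sum_i\omega(\lambda_i(X_s))
\bigl(\lambda_{\min}(X^0)-\lambda_i(X_s)\bigr).
\]
If $X$ were singular, this would tend to $-\infty$ as $s\to0^+$,
contradicting minimality. Strict convexity now gives uniqueness, and the
stated condition is stationarity. Uniqueness, coercivity and lower
semicontinuity give continuity. This proves (i), and the same argument
proves (iii).

For $\eps>0$, separating $\lambda_i\le\eps$ from $\lambda_i>\eps$ gives
$\inner XS\le\eps\tr S+\mu\omega(\eps)\tr X$ on the path. If
$X^0,S^0\succeq2\eps I$, then \eqref{eq:orth} gives
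$2\eps(\tr X+\tr S)\le\inner XS+\inner{X^0}{S^0}$. Hence the path is bounded
for $\mu\le\eps/\omega(\eps)$. The first inequality, with $\eps$ arbitrary,
then shows that $\inner XS\to0$.
\end{proof}

\section{The curvature function}\label{sec:curv}

In this section the problem is strictly complementary, $0<r<n$ and $q>1$.
By Proposition~\ref{prop:exist}(iii) for the slope $\lambda^{-1/q}$, the matrices
\begin{equation}\label{eq:Vstar}
V_*=\operatorname*{arg\,max}_{V\in\cD}\ \tr V^{1-1/q},\qquad W_*=V_*^{-1/q}
\end{equation}
are well defined and positive definite. Stationarity gives $W_*\in L_N$.
Therefore
\[
\cZ=\{H_{BN}:H\in L,\ H_N=W_*\}
\]
is a translate of $L_{BN}$. It lists the off-diagonal blocks that the
constraints allow when one leaves the optimal face with normal block $W_*$.

\begin{definition}[Curvature function]\label{def:h}
For $U\in\Sym^r_+$, let
\[
h(U)=\min\bigl\{\tr(V_*K^\top UK):K\in\R^{r\times(n-r)},\ UK\in\cZ\bigr\},
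\]
with $h(U)=\infty$ if there is no such $K$. For $U\succ0$ this is
$\min_{Z\in\cZ}\tr(V_*Z^\top U^{-1}Z)$.
\end{definition}

The function $h$ does not depend on $\eta$. It vanishes identically when
$0\in\cZ$, which is always the case for linear programs written with
diagonal matrices.

\begin{proposition}[Convexity and gradient]\label{prop:h}
Suppose that $U\succeq0$ and
\begin{equation}\label{eq:Kcond}
UK\in\cZ,\qquad KV_*\perp L_{BN}.
\end{equation}
Then $h(U)=\inner U{KV_*K^\top}$ and
\begin{equation}\label{eq:subgrad}
h(U')\ge h(U)-\inner{KV_*K^\top}{U'-U}\qquad\text{for all }U'\succeq0 .
\end{equation}
For $U\succ0$, exactly one matrix $K=K(U)$ satisfies \eqref{eq:Kcond}. On
positive definite matrices, $h$ is smooth and convex, with
$\nabla h(U)=-K(U)V_*K(U)^\top$.
\end{proposition}

\begin{proof}
Let $U'K'\in\cZ$. Then $U'K'-UK\in L_{BN}$, so expanding
$\tr\bigl(V_*(K'-K)^\top U'(K'-K)\bigr)\ge0$ gives
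\[
\tr(V_*K'^\top U'K')\ge2\inner{KV_*}{U'K'}-\inner{U'}{KV_*K^\top}
=\inner{2U-U'}{KV_*K^\top}.
\]
Equality holds at $(U',K')=(U,K)$, which proves the first two claims. For
$U\succ0$, condition \eqref{eq:Kcond} says that $Z=UK$ minimises the
positive definite quadratic form $\tr(V_*Z^\top U^{-1}Z)$ on $\cZ$. This
minimiser is unique and smooth in $U$, and \eqref{eq:subgrad} gives the rest.
\end{proof}

\section{Threshold theorem}\label{sec:threshold}

We call a kernel \emph{rank-preserving} on a given SDP if every cluster
point of $X(\mu)$ as $\mu\to0^+$ has rank $r$. We call it \emph{centring}
if $X(\mu)\to\diag(U_g,0)$. A centring kernel is rank-preserving.

\begin{theorem}[Classification of spectral barriers]\label{thm:threshold}
Let $g$ be a kernel with slope $\omega$. All growth conditions refer to
$\lambda\to0^+$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{General problems:} $g$ is rank-preserving on every SDP if and
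only if $\lambda\omega(\lambda)$ is bounded. It is centring on every SDP
if and only if $\lambda\omega(\lambda)\to0$.
\item \textbf{Strictly complementary problems:} $g$ is rank-preserving on
every strictly complementary SDP if and only if $\lambda^2\omega(\lambda)$
is bounded. It is centring on every such SDP if and only if
$\lambda^2\omega(\lambda)\to0$.
\end{enumerate}
The conditions in (i) and (ii) are already necessary on the fixed instances
\begin{align}
&\min\Bigl\{w:\ \begin{pmatrix}u&z\\z&w\end{pmatrix}\oplus(2-u)\oplus(z)\succeq0\Bigr\},
\label{eq:E1}\\
&\min\Bigl\{w:\ \begin{pmatrix}u&z\\z&w\end{pmatrix}\oplus(2-u)\succeq0,\quad z-w=0\Bigr\},
\label{eq:E2}
\end{align}
respectively.
\end{theorem}

\begin{remark}[The logarithm is extremal]
The log-det barrier has $\lambda\omega(\lambda)=1$. Up to a constant
factor, it is therefore the steepest spectral barrier that always finds a
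solution of maximum rank. For $\eta>0$, the Tsallis barrier loses rank on
\eqref{eq:E1} for every $q>1$.
\end{remark}

\begin{remark}[Two thresholds at $q=2$]
On strictly complementary problems, $\phi_{q,\eta}$ with $\eta>0$ is always
rank-preserving exactly when $q\le2$. The same range appears in the
self-concordance analysis of \cite{MS}, which we do not use. The mechanisms
differ: the obstruction there arises as $\lambda\to\infty$, and the present
one as $\lambda\to0^+$.
\end{remark}

\subsection{Proof strategy}

The force exerted by the barrier along the optimal face is the block
$\omega(X)_B=S_B/\mu$. If it stays bounded, no rank is lost. An eigenvalue
$\lambda$ whose eigenvector is tilted towards the face by an angle $\theta$
contributes $\omega(\lambda)\sin^2\theta$ to the trace of this block. Under
strict complementarity one expects $\theta=O(\lambda)$, which suggests the
quantity $\lambda^2\omega(\lambda)$.

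The proof avoids estimating individual angles. It rests on the error bound
\[
\tr S_B\le c\,(1+\tr S)^2\,\tr(XSX),
\]
valid for all feasible pairs of a strictly complementary problem
(Lemma~\ref{lem:error}). This bound has one more factor of $X$ than the
estimate $\tr S_B\le c\tr(XS)$ given by \eqref{eq:gap}, and that factor
moves the exponent from $1$ to $2$. Details are in
Section~\ref{app:threshold}.

\section{Endpoint theorem}\label{sec:endpoint}

We now specialise to $\phi_{q,\eta}$ with $\eta>0$, and use the same symbol
for this barrier on $r\times r$ matrices. The natural path parameter is
\[
t=(\eta\mu)^{1/q},\qquad\text{so that}\qquad S=t^q\bigl(X^{-q}+\eta^{-1}X^{-1}\bigr).
\]

\begin{theorem}[Endpoint of the Tsallis path]\label{thm:endpoint}
Let the problem be strictly complementary with $0<r<n$, and let $q>1$,
$\eta>0$. As $\mu\to0^+$,
\begin{equation}\label{eq:duallimit}
S(\mu)\to\diag(0,V_*),\qquad X_N(\mu)/t\to W_*,\qquad
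\inner{X(\mu)}{S(\mu)}/t\to\tr V_*^{1-1/q}.
\end{equation}
The primal path converges to a solution $X^*=\diag(U_*,0)$, where:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Barrier regime:} for $q<2$, $U_*$ is the unique minimiser of
$\phi_{q,\eta}$ on $\cP$.
\item \textbf{Critical regime:} for $q=2$, $U_*$ is the unique minimiser of
$\phi_{2,\eta}+\eta h$ on $\cP$.
\item \textbf{Curvature regime:} for $q>2$, $U_*$ minimises $h$ on $\cP$.
\end{enumerate}
In (i) and (ii), $U_*\succ0$.
\end{theorem}

The proof is in Section~\ref{app:endpoint}. By \eqref{eq:duallimit}, the
duality gap is asymptotically proportional to $t$. Since $h$ need not blow
up at the boundary of $\cP$, regime (iii) allows a drastic loss of rank.

\begin{corollary}[Rank collapse for $q>2$]\label{cor:collapse}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
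\item Let $\mathcal M\subset\Sym^r$ be an affine space of trace-one matrices
containing a positive definite one, and let $U_0\in\mathcal M\cap\Sym^r_+$.
There is a strictly complementary SDP of order $2r$, with
$\cP=\mathcal M\cap\Sym^r_+$, on which $U_*=U_0$ for all $q>2$ and all
$\eta>0$.
\item In Theorem~\ref{thm:endpoint}(iii), if $\cP=\{U\succeq0:\tr U=1\}$ and
$0\notin\cZ$, then $\operatorname{rank}U_*\le n-r$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Minimise $\tr X_N$ over the matrices
\[
X=\begin{pmatrix}U&wU_0\\wU_0&wI\end{pmatrix}\succeq0,\qquad U\in\mathcal M,\ w\in\R .
\]
Taking $U\succ0$ and $w>0$ small gives a strictly feasible point. The slack
$I$ is feasible and the slack $\diag(0,I)$ is optimal. Here
$\cD=\{V\succeq0:\tr V=r\}$, so $V_*=W_*=I$ and $\cZ=\{U_0\}$. If
$U\in\cP$ and $UK=U_0$, then
\[
\tr(K^\top UK)=2\tr U_0-\tr U+\norm{U^{1/2}(K-I)}^2=1+\norm{U^{1/2}(K-I)}^2 .
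\]
Thus $h\ge1$ on $\cP$, with equality exactly at $U=U_0$.

(ii) Let $K$ attain $h(U_*)$. Since $U_*K\ne0$, we have $h(U_*)>0$. Let $P$
be the orthogonal projector onto the range of $U_*^{1/2}K$, and put
$U'=U_*^{1/2}PU_*^{1/2}\preceq U_*$. Then $U'K=U_*K$ and
$\tau:=\tr U'\in(0,1]$. Using $\tau K$ in Definition~\ref{def:h} gives
$h(U'/\tau)\le\tau h(U_*)$. Minimality forces $\tau=1$. Hence $U_*=U'$,
which has rank at most $n-r$.
\end{proof}

\section{Sensitivity theorem}\label{sec:sens}

For $q\le2$ no rank is lost, but the curvature function still governs the
approach to the endpoint. Put $K_*=K(U_*)$, let $\Pi$ be the orthogonal
projector onto $L_B$, and let
$\cH=\eta^{-1}\Pi\,\nabla^2\phi_{q,\eta}(U_*)|_{L_B}$, a positive definite
operator on $L_B$. Write
\[
J(\mu)=\frac{\partial X(\mu)}{\partial b}\colon\R^m\to\Sym^n .
\]

\begin{theorem}[Rate and sensitivity of the Tsallis path]\label{thm:sens}
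Under the hypotheses of Theorem~\ref{thm:endpoint}, let $q\in(1,2]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Analyticity:} for small $\mu$, $X(\mu)$ is a convergent power
series in $t^{q-1}$ and $t^{2-q}$ if $q<2$, and in $t$ if $q=2$.
\item \textbf{Rate:} if $q<2$, then
\begin{equation}\label{eq:rate}
X(\mu)-X^*=t^{2-q}\diag\bigl(-\cH^{-1}\Pi\nabla h(U_*),\,0\bigr)+o(t^{2-q}).
\end{equation}
If $\Pi\nabla h(U_*)=0$, or if $q=2$, then $X(\mu)-X^*=O(t)$.
\item \textbf{Sensitivity dichotomy:} if
\begin{equation}\label{eq:flat}
YK_*\in L_{BN}\quad\text{and}\quad K_*^\top YK_*\in L_N\qquad\text{for all }Y\in L_B,
\end{equation}
then $J(\mu)$ converges as $\mu\to0^+$. Otherwise $t^{q-1}J(\mu)$ converges
to a nonzero operator, given by \eqref{eq:Jstar}, and so
\[
\norm{J(\mu)}=\Theta\bigl(t^{-(q-1)}\bigr)=\Theta\bigl(\mu^{-(q-1)/q}\bigr).
\]
\end{enumerate}
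\end{theorem}

The proof is in Section~\ref{app:sens}.

\begin{remark}[Comparison with log-det]
For $\eta=0$, $J(\mu)$ converges on every strictly complementary problem
\cite{SZ}. Whenever \eqref{eq:flat} fails, the Tsallis path is therefore
more sensitive than the log-det path by an unbounded factor, whether the
two are compared at equal $\mu$ or at equal duality gap. The robustness
theorem of \cite{MS} compares upper bounds that contain $1/\mu$ and a
constant depending on the smallest eigenvalue. Theorem~\ref{thm:sens} shows
that this comparison does not carry over to the sensitivities themselves.
\end{remark}

\begin{remark}[When the blow-up is absent]
Condition \eqref{eq:flat} holds if the primal solution is unique, since
then $L_B=0$. It also holds if $0\in\cZ$, since then $K_*=0$.
\end{remark}

\section{A worked example}\label{sec:example}

All three regimes occur on the $3\times3$ instance \eqref{eq:E2}. The block
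$B$ consists of the first and third coordinates, and
\[
\cP=\{\diag(u,2-u):0\le u\le2\},\qquad L_B=\R\diag(1,-1),\qquad L_{BN}=0,\qquad L_N=\R .
\]
We have $V_*=W_*=1$, $\cZ=\{(1,0)^\top\}$ and $h=1/u$. Condition
\eqref{eq:flat} fails for every $q\in(1,2]$. To measure sensitivity, we
replace the constraint $z-w=0$ by $z-w=\delta$ and differentiate at
$\delta=0$.

\paragraph{The log-det barrier.}
Stationarity reads $u=1+z^2/(2w)$ and $w=\mu(u-2z)/(2-u)$. Hence
$u-1\sim\mu/2$ and $\partial u/\partial\delta\to1$.

\paragraph{The range $1<q<2$.}
Here $U_*=I$, $K_*=(1,0)^\top$ and $\cH=(1+\eta q)/\eta$. Formulas
\eqref{eq:rate} and \eqref{eq:Jstar}, the latter with $\dot V=0$ and
$\dot R=(1,0)^\top$, give
\[
u-1\sim\frac{\eta}{2(1+\eta q)}\,t^{2-q},\qquad
\frac{\partial u}{\partial\delta}\sim\frac{\eta}{1+\eta q}\,t^{-(q-1)} .
\]
For the values $q=1.5$, $\eta=1$ used in \cite{MS}, these are
$0.2\,t^{1/2}$ and $0.4\,t^{-1/2}$.

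\paragraph{The range $q\ge2$.}
For $q=2$ the endpoint is the root in $(1,2)$ of
\[
\frac1{2-u}+\frac\eta{(2-u)^2}=\frac1u+\frac{2\eta}{u^2},
\]
and $\norm{J(\mu)}=\Theta(1/t)$. For $q>2$ the endpoint is $u=2$, a
solution of rank one.

\subsection{Discussion and limitations}

The loss of rank and the blow-up of sensitivity both require a non-unique
primal solution. Our statements are asymptotic, and they do not exclude a
gain from $\eta>0$ on a particular instance at a fixed $\mu$. For $q>2$, if
$h$ has several minimisers, we prove convergence to one of them but do not
determine which. We give no formula for the Tsallis endpoint without strict
complementarity.

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown how the steepness of a spectral barrier affects the solution
that its path selects.
\begin{enumerate}[leftmargin=2em,itemsep=0.3ex]
\item The critical slope is $\lambda^{-1}$ for general SDPs and
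$\lambda^{-2}$ for strictly complementary ones.
\item At $q=2$, control of the Tsallis endpoint passes from the barrier to
the curvature of the cone.
\item For $q\in(1,2]$, the same curvature makes the sensitivity to $b$
unbounded, except under condition \eqref{eq:flat}.
\end{enumerate}
A natural next question is whether ties among the minimisers of $h$ are
broken by higher-order curvature terms, with further transitions at
$q=3,4,\dots$.

\section{Proof details for Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Two lemmas}

\begin{lemma}[Bounded force preserves rank]\label{lem:compress}
Let $\omega$ be the slope of a kernel, and let $X_k\succ0$ converge to
$\diag(\bar U,0)$. Suppose that $\omega(X_k)_B$ is bounded. Then
$\bar U\succ0$, every cluster point of $\omega(X_k)_B$ is
$\succeq\omega(\bar U)$, and
\[
\tr\bigl(X_k\omega(X_k)\bigr)_B\to\inner{\bar U}{\omega(\bar U)} .
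\]
The same holds with the roles of $B$ and $N$ exchanged.
\end{lemma}

\begin{proof}
It suffices to work along subsequences on which the eigenvalues $\lambda_i$
and an orthonormal eigenbasis $v_i$ of $X_k$ converge. We have
\[
\omega(X_k)_B=\sum_i\omega(\lambda_i)\,v_{i,B}v_{i,B}^\top ,
\]
where $v_{i,B}$ consists of the first $r$ coordinates of $v_i$. So each
$\omega(\lambda_i)\norm{v_{i,B}}^2$ is bounded. If $\lambda_i\to0$, it
follows that $v_{i,B}\to0$ and
$\lambda_i\omega(\lambda_i)\norm{v_{i,B}}^2\to0$. Thus every null vector of
$\diag(\bar U,0)$ has zero $B$-part, which means $\bar U\succ0$. The terms
with $\lim\lambda_i>0$ sum in the limit to $\omega(\bar U)$, and the other
terms are positive semidefinite. This proves the second claim. Inserting
the factors $\lambda_i$ and taking traces proves the third.
\end{proof}

\begin{lemma}[Error bound under strict complementarity]\label{lem:error}
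For a strictly complementary problem there is $c>0$ such that, for all
feasible pairs $(X,S)$ and all $U\in\cP$,
\begin{align}
\bigl|\inner{U+X_B}{S_B}-2\tr(XS)_B\bigr|&\le c\,\inner XS\sqrt{\tr S\,\tr S_B},
\label{eq:err1}\\
\tr S_B&\le c\,(1+\tr S)^2\,\tr(XSX).\label{eq:err2}
\end{align}
\end{lemma}

\begin{proof}
Fix a linear map $\mathcal E\colon L_N\to L$ with $\mathcal E(W)_N=W$. Since
$X-\diag(U,0)\in L$, we have $X_N\in L_N$. Put $E=\mathcal E(X_N)$. By
\eqref{eq:gap} with $V=\hat V$, we have $\norm E\le c_1\inner XS$, where
$c_1$ depends only on the problem.

The matrix $X-\diag(U,0)-E$ lies in $L$ and has zero $N$-block. By
\eqref{eq:annih},
\[
\inner{X_B-U-E_B}{S_B}+2\inner{X_{BN}-E_{BN}}{S_{BN}}=0 .
\]
Since $\tr(XS)_B=\inner{X_B}{S_B}+\inner{X_{BN}}{S_{BN}}$, this becomes
\[
2\tr(XS)_B-\inner{U+X_B}{S_B}=\inner{E_B}{S_B}+2\inner{E_{BN}}{S_{BN}} .
\]
The inequalities $S_{ij}^2\le S_{ii}S_{jj}$ give
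$\norm{S_B}^2+\norm{S_{BN}}^2\le\tr S\,\tr S_B$, and \eqref{eq:err1} follows.

Put $\tau=\tr(XSX)=\norm{S^{1/2}X}^2$ and $P=\diag(I,0)$. By Cauchy--Schwarz,
\[
\tr(XS)_B=\inner{S^{1/2}X}{S^{1/2}P}\le\sqrt{\tau\tr S_B},\qquad
\inner XS\le\sqrt{\tau\tr S}.
\]
Now \eqref{eq:err1} with $U=\hat U$ gives
$\lambda_{\min}(\hat U)\tr S_B\le(2+c\tr S)\sqrt{\tau\tr S_B}$. This is
\eqref{eq:err2}, after enlarging $c$.
\end{proof}

\subsection{Sufficiency}

Take any sequence $\mu\to0^+$ along which $X=X(\mu)$ converges. By
Proposition~\ref{prop:exist}, the limit is $\diag(\bar U,0)$ with
$\bar U\in\cP$. We must show that $\bar U\succ0$ under the boundedness
conditions, and that $\bar U=U_g$ under the vanishing conditions.

\textbf{Part (i).} Dividing \eqref{eq:gap} by $\mu$ gives
\begin{equation}\label{eq:first}
\inner U{\omega(X)_B}\le\sum_i\lambda_i\omega(\lambda_i)\qquad(U\in\cP).
\end{equation}
If $\lambda\omega(\lambda)$ is bounded near $0$, take $U=\hat U$. Then
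$\omega(X)_B$ is bounded, and Lemma~\ref{lem:compress} gives $\bar U\succ0$.
If $\lambda\omega(\lambda)\to0$, the right side of \eqref{eq:first} tends
to $\inner{\bar U}{\omega(\bar U)}$. The lemma then gives
$\inner U{\omega(\bar U)}\le\inner{\bar U}{\omega(\bar U)}$ for all
$U\in\cP$. By \eqref{eq:centre}, $\bar U=U_g$.

\textbf{Part (ii).} If $\lambda^2\omega(\lambda)$ is bounded near $0$, then
$\tr(XSX)=\mu\sum_i\lambda_i^2\omega(\lambda_i)=O(\mu)$. By \eqref{eq:err2},
$\omega(X)_B=S_B/\mu$ is bounded, and so $\bar U\succ0$.

Suppose further that $\lambda^2\omega(\lambda)\to0$. In the product
\[
(\lambda_i\sigma_i)^2/\mu=\sigma_i\cdot\lambda_i^2\omega(\lambda_i)
\]
both factors are bounded. The first tends to $0$ if $\lim\lambda_i>0$, and
the second does if $\lambda_i\to0$. Hence $\inner XS=o(\sqrt\mu)$, and the
right side of \eqref{eq:err1} is $o(\mu)$. Pass to a subsequence with
$\omega(X)_B\to\omega(\bar U)+G$, where $G\succeq0$. Dividing
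\eqref{eq:err1} by $\mu$ and using Lemma~\ref{lem:compress}, we obtain
\[
\inner{U+\bar U}{\omega(\bar U)+G}=2\inner{\bar U}{\omega(\bar U)}\qquad(U\in\cP).
\]
Thus $\inner{U-\bar U}{\omega(\bar U)}=-\inner{U+\bar U}G\le0$, and
$\bar U=U_g$.

\subsection{Necessity}

\textbf{The instances.} Both \eqref{eq:E1} and \eqref{eq:E2} have the form
\eqref{eq:primal}, with $C=e_2e_2^\top$ and with linear constraints that
impose the displayed pattern. The point $u=1$, $z=w=\frac12$ is strictly
feasible. The positive definite matrices
\[
\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}\oplus(1)\oplus(1)
\qquad\text{and}\qquad I_3
\]
are feasible slacks for the two instances, since each has inner product
$w+2$ with every matrix of the corresponding pattern. In both cases the
optimal set is given by $z=w=0$, $0\le u\le2$. So $r=2$, and the $g$-centre
is $u=1$ by symmetry. The slack $C$ shows that \eqref{eq:E2} is strictly
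complementary.

\textbf{Stationarity in $u$.} Assume that $g$ is rank-preserving on the
instance considered. For small $\mu$, the coordinate $u$ then stays in a
compact subset of $(0,2)$, while $z,w\to0^+$. Let $\lambda_+>\lambda_->0$
be the eigenvalues of the $2\times2$ block. Let $(\cos\theta,\sin\theta)$,
with $0<\theta<\pi/2$, be the eigenvector of $\lambda_+$. Then
$\lambda_+=u+o(1)$, $\lambda_-\to0$, $\theta\to0$, and
\[
z=(\lambda_+-\lambda_-)\sin\theta\cos\theta\sim u\sin\theta,\qquad
w=\lambda_+\sin^2\theta+\lambda_-\cos^2\theta .
\]
Stationarity in $u$ reads
$\omega(2-u)=\omega(\lambda_+)\cos^2\theta+\omega(\lambda_-)\sin^2\theta$.
Hence
\begin{equation}\label{eq:leak}
\omega(\lambda_-)\sin^2\theta=\omega(2-u)-\omega(u)+o(1).
\end{equation}
This quantity is bounded. If $g$ is centring on the instance, it tends to $0$.

\textbf{Instance \eqref{eq:E1}.} Stationarity in $z$ reads
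$\omega(z)=2\bigl(\omega(\lambda_-)-\omega(\lambda_+)\bigr)\sin\theta\cos\theta$.
Since $\omega(\lambda_-)\to\infty$ while $\omega(\lambda_+)$ is bounded,
\[
\omega(\lambda_-)\sin^2\theta\sim\frac{z\,\omega(z)}{2u}.
\]

\textbf{Instance \eqref{eq:E2}.} Here $z=w=\lambda_-\cos^2\theta+O(z^2)$. So
$z\sim\lambda_-$, and
\[
\omega(\lambda_-)\sin^2\theta\sim\frac{\lambda_-^2\,\omega(\lambda_-)}{u^2}.
\]

The functions $z(\mu)$ and $\lambda_-(\mu)$ are positive and continuous, and
they tend to $0$. On every interval $(0,\mu_0)$ they therefore take all
sufficiently small positive values. Comparing the last two displays with
\eqref{eq:leak} proves all four necessity statements. \qed

\section{Proof of Theorem~\ref{thm:endpoint}}\label{app:endpoint}

\begin{proof}
\textbf{Convergence.} The path is described by linear constraints together
with
\[
X=Q\diag(\lambda_i)Q^\top,\quad
S=\mu Q\diag(\lambda_i^{-1}+\eta\lambda_i^{-q})Q^\top,\quad Q^\top Q=I,\quad\lambda_i>0 .
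\]
It is thus definable in the real exponential field, which is o-minimal
\cite{Wilkie}. By the monotonicity theorem \cite[Ch.~3]{vdD}, each entry of
the path is monotone for small $\mu$. Being bounded, the path converges.
Write $X\to\diag(U_*,0)$ and $S\to\bar S=\diag(0,\bar V)$, with $U_*\in\cP$
and $\bar V\in\cD$.

\textbf{The dual limit.} The matrices $X$ and $S$ commute, and
$\lambda_i^q\sigma_i=t^q(1+\lambda_i^{q-1}/\eta)$. It follows that
$X\succeq tS^{-1/q}$ and
\begin{align}
XS/t&=\bigl(S^{q-1}+\eta^{-1}(XS)^{q-1}\bigr)^{1/q}\longrightarrow\bar S^{1-1/q},
\label{eq:XS}\\
XSX/t^2&=S^{1-2/q}\bigl(I+\eta^{-1}X^{q-1}\bigr)^{2/q}.\label{eq:XSX}
\end{align}
By \eqref{eq:gap} and \eqref{eq:XS}, every $V\in\cD$ satisfies
\[
\inner V{(S^{-1/q})_N}\le\inner V{X_N/t}\le\inner XS/t\longrightarrow\tr\bar V^{1-1/q}.
\]
Taking $V=\hat V$ shows that $(S^{-1/q})_N$ and $X_N/t$ are bounded. Apply
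Lemma~\ref{lem:compress} to $S$, with the slope $\lambda^{-1/q}$. It shows
that $\bar V\succ0$ and that every cluster point $\bar W$ of $X_N/t$ satisfies
\[
\bar W\succeq\bar V^{-1/q},\qquad
\inner V{\bar W}\le\inner{\bar V}{\bar V^{-1/q}}\quad(V\in\cD).
\]
The choice $V=\bar V$ forces $\bar W=\bar V^{-1/q}$. The second inequality
is then the optimality condition for \eqref{eq:Vstar}, so $\bar V=V_*$.
This proves \eqref{eq:duallimit}.

\textbf{Part (i).} For $q<2$ we have $\lambda^2\omega(\lambda)\to0$, and
Theorem~\ref{thm:threshold}(ii) applies.

\textbf{Rescaled limits for $q\ge2$.} By \eqref{eq:XSX}, $\tr(XSX)=O(t^2)$.
Lemma~\ref{lem:error} gives $S_B=O(t^2)$, and hence $S_{BN}=O(t)$. Along a
subsequence,
\[
S_B/t^2\to G,\qquad S_{BN}/t\to-KV_*
\]
for some matrices $G$ and $K$. The Schur complement of $S_N$ in $S$,
divided by $t^2$, tends to
\[
\Lambda:=G-KV_*K^\top\succeq0 .
\]
The off-diagonal block of \eqref{eq:XS} reads $X_BS_{BN}+X_{BN}S_N=o(t)$.
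Therefore $X_{BN}/t\to U_*K$.

The pair $(X_{BN},X_N)/t$ lies in the subspace $\{(H_{BN},H_N):H\in L\}$,
so its limit does too. This means $U_*K\in\cZ$. Dividing \eqref{eq:annih}
by $t$ gives $KV_*\perp L_{BN}$. Dividing it by $t^2$, for $H=\diag(Y,0)$,
gives $G\perp L_B$. Proposition~\ref{prop:h} now yields
\begin{equation}\label{eq:hineq}
h(U)\ge h(U_*)+\inner\Lambda{U-U_*}\qquad(U\in\cP).
\end{equation}
Finally, block multiplication gives
\begin{equation}\label{eq:ULU}
(XSX)_B/t^2\to U_*GU_*-2U_*KV_*K^\top U_*+U_*KV_*K^\top U_*=U_*\Lambda U_* .
\end{equation}

\textbf{Part (ii).} For $q=2$, equations \eqref{eq:XSX} and \eqref{eq:ULU}
give $U_*\Lambda U_*=I+U_*/\eta$. Hence $U_*\succ0$ and
$\eta\Lambda=U_*^{-1}+\eta U_*^{-2}=-\nabla\phi_{2,\eta}(U_*)$. Add $\eta$
times \eqref{eq:hineq} to the gradient inequality for the strictly convex
function $\phi_{2,\eta}$. The result is that $U_*$ is the unique minimiser
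of $\phi_{2,\eta}+\eta h$ on $\cP$.

\textbf{Part (iii).} For $q>2$, the right side of \eqref{eq:XSX} tends to
$\diag(0,V_*^{1-2/q})$. So $U_*\Lambda U_*=0$, and since $\Lambda\succeq0$,
also $\Lambda U_*=0$. Then \eqref{eq:hineq} gives
$h(U)\ge h(U_*)+\inner\Lambda U\ge h(U_*)$ for all $U\in\cP$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sens}}\label{app:sens}

\subsection{A desingularised system}

\textbf{Adapted constraints.} After an invertible change of coordinates in
$\R^m$, write $\A=(\A_1,\A_2)$, where the constraint matrices of $\A_2$ form
a basis of $\{A\in L^\perp:A_B=0\}$. Then $b=(b_1,0)$, and
$Y\mapsto\A_1\diag(Y,0)$ has kernel $L_B$. The value $\A_2(H)$ depends only
on $(H_{BN},H_N)$. As a function of this pair, $\A_2$ has kernel
$\{(H_{BN},H_N):H\in L\}$.

Also choose a decomposition $L=L_1\oplus L_2\oplus L_3$ with
$L_1=\{\diag(Y,0):Y\in L_B\}$ and $L_1\oplus L_2=\{H\in L:H_N=0\}$.

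\textbf{New variables.} Treat $\alpha$ and $\gamma$ as independent real
parameters, and set $t=\alpha\gamma$. For $U\succ0$, $W\succ0$ and
$K\in\R^{r\times(n-r)}$, define
\begin{gather*}
Q=\exp\begin{pmatrix}0&-tK\\tK^\top&0\end{pmatrix},\qquad
\Omega(U)=U^{-q}+\eta^{-1}U^{-1},\qquad V=W^{-q}+\alpha\eta^{-1}W^{-1},\\
X=Q\diag(U,\,tW)Q^\top,\qquad S=Q\diag\bigl(t\alpha\,\Omega(U),\,V\bigr)Q^\top .
\end{gather*}
When $t=(\eta\mu)^{1/q}$, $\alpha=t^{q-1}$ and $\gamma=t^{2-q}$, these
matrices satisfy $X\succ0$ and $S=\mu\omega(X)$.

The blocks $Q_{BN}/t$ and $Q_{NB}/t$ extend analytically to $t=0$, with
values $-K$ and $K^\top$. Moreover
\[
S_B/(t\alpha)=Q_B\,\Omega(U)\,Q_B^\top+\gamma\,(Q_{BN}/t)\,V\,(Q_{BN}/t)^\top .
\]
Hence the following six quantities are analytic in $(U,K,W,\alpha,\gamma)$,
and at $t=0$ they take the values shown:
\[
\begin{array}{lll}
X_B=U, & X_{BN}/t=UK, & X_N/t=W,\\[2pt]
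S_B/(t\alpha)=\Omega(U)+\gamma KVK^\top,\quad & S_{BN}/t=-KV,\quad & S_N=V.
\end{array}
\]
With a further parameter $\beta=(\beta_1,\beta_2)\in\R^m$, consider the
analytic system
\begin{equation}\label{eq:system}
\begin{gathered}
\A_1(X)=b_1+\beta_1,\qquad \A_2(X_{BN}/t,\,X_N/t)=\beta_2,\\
\inner HS/(t\alpha)=0\ \ (H\in L_1),\qquad \inner HS/t=0\ \ (H\in L_2),\\
\inner H{S-\diag(0,\hat V)}=0\ \ (H\in L_3).
\end{gathered}
\end{equation}
It has $m+\dim L=\dim\Sym^n$ equations, which is the number of unknowns in
$(U,K,W)$. Suppose that $t>0$, $\alpha=t^{q-1}$ and $\gamma=t^{2-q}$. By
Proposition~\ref{prop:exist}(i), any solution then gives the central point
for the right-hand side $(b_1+\beta_1,\,t\beta_2)$.

\textbf{The limiting system.} At $\alpha=0$ we have $V=W^{-q}$, and
\eqref{eq:system} becomes
\begin{equation}\label{eq:limit}
\begin{gathered}
\A_1\diag(U,0)=b_1+\beta_1,\qquad\A_2(UK,W)=\beta_2,\\
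\Omega(U)+\gamma KVK^\top\perp L_B,\qquad KV\perp L_{BN},\qquad V-\hat V\perp L_N .
\end{gathered}
\end{equation}
Put $\gamma_0=0$ if $q<2$, and $\gamma_0=1$ if $q=2$. By
Theorem~\ref{thm:endpoint} and Proposition~\ref{prop:h}, the triple
$(U_*,K_*,W_*)$ solves \eqref{eq:limit} for $\gamma=\gamma_0$ and $\beta=0$.

\textbf{Nonsingularity.} Linearise \eqref{eq:limit} with $\gamma$ and
$\beta_1$ fixed, and write $\dot R=\dot KV+K\dot V$. We obtain
\begin{gather}
\dot U\in L_B,\qquad\A_2(\dot UK+U\dot K,\ \dot W)=\dot\beta_2,\qquad
\dot R\perp L_{BN},\qquad\dot V\perp L_N,\label{eq:lin1}\\
\cH_U\dot U=\gamma\,\Pi\bigl(\dot RK^\top+K\dot R^\top-K\dot VK^\top\bigr).\label{eq:lin2}
\end{gather}
Here $\cH_U$ is defined like $\cH$, with $U$ in place of $U_*$. The map
$\dot W\mapsto\dot V$ is negative definite, because its eigenvalues are
divided differences of $\lambda^{-q}$.

Suppose that $\gamma=\gamma_0$ and $\dot\beta_2=0$. Then $\dot W\in L_N$, so
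$\inner{\dot V}{\dot W}=0$, and therefore $\dot W=\dot V=0$. Next,
$\dot UK+U\dot K\in L_{BN}$ is orthogonal to $\dot R=\dot KV$, which gives
\[
\inner{\dot R}{\dot UK}=-\tr(V\dot K^\top U\dot K).
\]
Pairing \eqref{eq:lin2} with $\dot U$ yields
$\inner{\dot U}{\cH_U\dot U}=2\gamma_0\inner{\dot R}{\dot UK}\le0$. Thus
$\dot U=0$, and the last display gives $\dot K=0$. So the Jacobian of
\eqref{eq:system} in $(U,K,W)$ is nonsingular at the base point.

By the analytic implicit function theorem, \eqref{eq:system} has a locally
unique solution, analytic near $(\alpha,\gamma,\beta)=(0,\gamma_0,0)$. Let
$\cX(\alpha,\gamma,\beta)$ be the resulting matrix $X$. For small $\mu$,
\[
X(\mu)=\cX(t^{q-1},t^{2-q},0).
\]
This proves part (i).

\subsection{The rate}

We record two facts about the axes $\alpha\gamma=0$, on which
$\cX=\diag(U,0)$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em,itemsep=0.3ex]
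\item If $q<2$, then $\cX(\alpha,0,(0,\beta_2))=X^*$ for all small $\alpha$
and $\beta_2$. Indeed, for $\gamma=0$ and $\beta_1=0$, system
\eqref{eq:system} gives $U\in\hat U+L_B$ and $\Omega(U)\perp L_B$. These
conditions characterise $U_*$.
\item If $\Pi(K_*V_*K_*^\top)=0$, then $(U_*,K_*,W_*)$ solves
\eqref{eq:limit} with $\beta=0$ for every $\gamma$. By local uniqueness, it
is the solution at $(0,\gamma,0)$ for all $\gamma$ near $\gamma_0$.
\end{enumerate}
Let $q<2$. By (a),
$\cX(\alpha,\gamma,0)-X^*=\gamma\bigl(\partial_\gamma\cX(0,0,0)+o(1)\bigr)$.
Differentiating \eqref{eq:limit} in $\gamma$ at $\gamma=0$ gives
$\partial_\gamma U\in L_B$ and
\[
\cH\,\partial_\gamma U=\Pi(K_*V_*K_*^\top)=-\Pi\nabla h(U_*).
\]
This is \eqref{eq:rate}. If $\Pi\nabla h(U_*)=0$, then (a) and (b) show that
$\cX(\alpha,\gamma,0)-X^*$ vanishes on both axes. It is therefore an
analytic multiple of $\alpha\gamma=t$. For $q=2$, the bound $O(t)$ follows
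from part (i). This proves part (ii).

\subsection{The sensitivity dichotomy}

The function
$F(\alpha,\gamma)=\gamma^{-1}\partial_{\beta_2}\cX(\alpha,\gamma,0)$ is
analytic near $(0,\gamma_0)$. For $q<2$ this follows from (a), and for $q=2$
from $\gamma_0=1$. Since the right-hand side is
$(b_1+\beta_1,\,t\beta_2)$, we have
\begin{equation}\label{eq:J}
J(\mu)(d_1,d_2)=\partial_{\beta_1}\cX(\alpha,\gamma,0)\,d_1
+\alpha^{-1}F(\alpha,\gamma)\,d_2,\qquad\alpha=t^{q-1},\quad\gamma=t^{2-q}.
\end{equation}
Hence $t^{q-1}J(\mu)$ converges to the operator
$J_*(d_1,d_2)=F(0,\gamma_0)d_2$. For $\gamma\ne0$ we have
$F(0,\gamma)d_2=\diag(\dot U/\gamma,0)$, where the dots denote derivatives
of the solution in the direction $\dot\beta_2=d_2$. Letting
$\gamma\to\gamma_0$ in \eqref{eq:lin2} gives
\begin{equation}\label{eq:Jstar}
J_*(d_1,d_2)=\diag\Bigl(\cH^{-1}\Pi\bigl(\dot RK_*^\top+K_*\dot R^\top
-K_*\dot VK_*^\top\bigr),\ 0\Bigr),
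\end{equation}
where $(\dot R,\dot V)$ comes from the unique solution of
\eqref{eq:lin1}--\eqref{eq:lin2} at the base point with $\dot\beta_2=d_2$.

Every pair $(\dot R,\dot V)\in L_{BN}^\perp\times L_N^\perp$ arises from some
$d_2$. Indeed, the pair determines $\dot W$ and $\dot K$, then
\eqref{eq:lin2} determines $\dot U\in L_B$, and \eqref{eq:lin1} defines
$d_2$. Consequently $J_*=0$ if and only if
\[
2\inner{\dot R}{YK_*}-\inner{\dot V}{K_*^\top YK_*}=0
\qquad\text{for all }Y\in L_B,\ \dot R\in L_{BN}^\perp,\ \dot V\in L_N^\perp .
\]
This is exactly \eqref{eq:flat}. So $J_*\ne0$ when \eqref{eq:flat} fails.

Finally, suppose that \eqref{eq:flat} holds. For $Y\in L_B$ we have
$\inner Y{K_*V_*K_*^\top}=\inner{YK_*}{K_*V_*}=0$ by \eqref{eq:Kcond}, so
(b) applies. For all $\gamma$ near $\gamma_0$, the linearisation at
$(0,\gamma,0)$ is therefore taken at $K=K_*$, and the right side of
\eqref{eq:lin2} vanishes by \eqref{eq:flat}. Thus $F(0,\gamma)\equiv0$, and
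$F/\alpha$ is analytic. By \eqref{eq:J}, $J(\mu)$ converges. This proves
part (iii). \qed

\end{document}
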